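# THE OPTIMAL RATE OF THE CONDITIONAL GRADIENT METHOD FOR A CLASS OF TIME-LAG OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study how fast the conditional gradient method can converge for nonlinear optimal control problems with discrete time delays. The optimal control is assumed to satisfy a strengthened Legendre condition and a second-order growth condition. Suppose that the control region is a polytope and that strict complementarity fails only at finitely many transversal junctions. Then the step sizes $4/i-4/N$ reduce the error in the cost to $O(N^{-3})$ within $N$ iterations, from any nearby initial control (from any initial control, if the cost is strongly convex). On a fixed scalar linear-quadratic problem, no choice of step sizes achieves a better order.

We also consider optimal controls which stay uniformly inside an arbitrary compact convex region, with the growth condition holding on the initial level set of the cost. For these, the Armijo algorithm of Wong and Teo converges geometrically in $L_\infty$ once its parameters $\alpha$ and $1-\beta$ are below a threshold depending on the initial control. Exact line search need not converge geometrically.

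## 1. Introduction

The conditional gradient method [7], [12] was applied to nonlinear time-lag optimal control problems by Wong and Teo [16]. They proved that every $L_\infty$ accumulation point of the iterates is stationary. They also reported, in Remark 4.1 and Table 1 of [16], that the speed of the method is very sensitive to the step size rule, and that their Armijo rule works best with $\alpha$ small and $\beta$ large. This raises two questions. What is the best rate that any step size rule can give? Why should those Armijo parameters help?

For convex problems in function spaces, the error in the cost after $i$ iterations is $O(1/i)$. Faster rates are proved in [5], [6], [11] when the linearized problem has a unique, well-posed solution, as in bang-bang control. That hypothesis fails if the optimal control has an arc inside the control region. As far as we know, no exponent better than $1$ has been established for this method on control problems with both boundary and interior arcs.

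More is known in finite dimensions. For strongly convex costs, line search converges geometrically to an interior solution [9], but in general not essentially faster than $1/i$ to a boundary solution [4], [15]. On polytopes, preset steps give $O(i^{-2})$ under nondegeneracy conditions [2], [13], [14]. Harks [10] has recently obtained the distance rate $O(1/i)$ without strict complementarity, and shown that no prescribed infinite schedule improves it. The constants in these results depend on the finite-dimensional instance. They do not carry over to control problems, where the admissible set has empty interior in $L_2$ and the constraints become arbitrarily nearly degenerate at each junction between a boundary arc and an interior arc.

In this paper, both questions are answered for optimal controls satisfying the Legendre and growth conditions of Section 2.

For a polytopic control region and strict complementarity almost everywhere, Theorem 4.1 shows that the steps $4/i-4/N$ give

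$$J(u^N)-J(u^*)\le \frac{C}{N^2}\int_0^T\frac{dt}{(1+N\rho(t))^2},$$

where $\rho(t)$ is the margin of strict complementarity at time $t$. The result is local in general and global for strongly convex costs. With finitely many transversal junctions, the bound is $O(N^{-3})$. Theorem 5.1 gives a matching lower bound on a single problem, for every sequence of steps, however it is chosen. Thus the optimal worst-case exponent for this class is $3$.

For uniformly interior optimal controls, as in the example of [16], Theorem 6.1 shows that the algorithm of [16] converges geometrically in $L_\infty$. It requires the growth condition on the initial level set, and $\alpha$ and $1-\beta$ small in terms of the initial control. Theorem 6.2 exhibits such a problem on which exact line search is only polynomially fast.

Three ideas come from elsewhere. Steps which fall to zero at a prescribed final iteration are used for subgradient methods in [17]. The exponent $3$ is known for the mean square error of first-order sigma-delta modulation with constant input [8], which resembles an uncoupled scalar version of our iteration. Lemma 3.2(i) is a weighted and perturbed form of the boundedness theorems for the perceptron [3] and for error diffusion on polytopes [1]; a theorem of this kind is applied to the conditional gradient method in [10]. Our main task is to control a continuum of such recursions, coupled through the state and the adjoint, uniformly up to the junctions.

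## 2. The problem, definitions and assumptions

Let $0=h_0<h_1<\dots<h_s<T$, and let $U\subset R^r$ be compact and convex with nonempty interior. Denote by $\mathcal U$ the set of measurable functions $u:[0,T]\to U$. The state $x=x(u)$ takes values in $R^n$ and satisfies

$$\dot x(t)=\sum_{j=0}^s f^j(t-h_j,x(t-h_j),u(t-h_j)),\qquad 0<t\le T. \tag{1}$$

The value $x(0)$ is prescribed, as are piecewise continuous histories of $x$ and $u$ on $[-h_s,0)$. The cost to be minimized over $\mathcal U$ is

$$J(u)=g(x(T))+\int_0^T\sum_{j=0}^s f_0^j(t-h_j,x(t-h_j),u(t-h_j))\,dt. \tag{2}$$

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $(\cdot,\cdot)$ for the inner product of $L_2[0,T]$, and $\|\cdot\|_p$ for the norm of $L_p[0,T]$. Our first assumption is that of [16].

**(Ai)** The functions $f^j$, $f_0^j$ are piecewise continuous in $t$. Their first derivatives in $(x,u)$, and those of $g$, are bounded and Lipschitz, uniformly in $t$.

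Linear-quadratic problems are included, since their data can be truncated outside a bounded set containing all admissible trajectories and controls.

Put $\Psi(t)=(\psi(t+h_0),\dots,\psi(t+h_s))$ and

$$H(t,x,v,\Psi(t))=\sum_{k=0}^n\sum_{j=0}^s f_k^j(t,x,v)\,\psi_k(t+h_j).$$

The adjoint $\psi=\psi(u)$ vanishes for $t>T$. On $[0,T]$ it satisfies $\psi_0=-1$ and, for $k\ge1$, $\dot\psi_k=-\partial H/\partial x_k$ with $\psi_k(T)=-\partial g/\partial x_k$. By Theorem 3.1 of [16], the derivative of $J$ is represented by

$$\nabla J(u)(t)=-H_v(t,x(u)(t),u(t),\Psi(u)(t)).$$

A *conditional gradient step* of size $\sigma_i\in[0,1]$ is

$$u^{i+1}=u^i+\sigma_i(\bar u^i-u^i), \tag{3}$$

where $\bar u^i\in\mathcal U$ and $\bar u^i(t)$ minimizes $\langle\nabla J(u^i)(t),\cdot\rangle$ over $U$ for almost all $t$.

Fix $u^*\in\mathcal U$, with state $x^*$ and adjoint $\Psi^*$. Set $\lambda=\nabla J(u^*)$, $E(u)=J(u)-J(u^*)$ and

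$$V(t,v)=H(t,x^*(t),u^*(t),\Psi^*(t))-H(t,x^*(t),v,\Psi^*(t)).$$

In addition to (Ai), the following two conditions are always assumed, for some $\mu>0$ and $\delta\in(0,\infty]$.

**(Aii)** (Legendre condition.) On $U$ the Hessian $V_{vv}(t,\cdot)$ exists, is bounded and Lipschitz uniformly in $t$, and satisfies $V_{vv}\ge\mu I$.

**(Aiii)** (Growth condition.) $(\nabla J(u),u-u^*)\ge\mu\|u-u^*\|_2^2$ for all $u\in\mathcal U$ with $\|u-u^*\|_2\le\delta$.

**REMARK 2.1.** If $J$ is strongly convex in $L_2$, then (Aiii) holds at its minimizer with $\delta=\infty$. For nonlinear data with Lipschitz second derivatives, (Aiii) holds for some positive $\mu$ and $\delta$ if $u^*$ is stationary, (Aii) holds, and the second variation is coercive in $L_2$. To see this, write $e=u-u^*=e'+e''$, where $e''$ is the restriction of $e$ to $\{|e|>\epsilon\}$. Then $\|e''\|_1\le\|e\|_2^2/\epsilon$, and linearization of the state and adjoint gives

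$$(\nabla J(u)-\lambda,e)\ge J''(u^*)(e',e')-C\epsilon\|e'\|_2^2+\mu\|e''\|_2^2-C\|e\|_2^3/\epsilon .$$

Lemma 3.1 below shows that $u^*$ is a strict local minimizer and that $u^*(t)$ minimizes $\langle\lambda(t),\cdot\rangle$ over $U$ almost everywhere.

**DEFINITION 2.1.** Let $U$ be a polytope. Let $F(t)$ be the face on which $\langle\lambda(t),\cdot\rangle$ is least, and let $L(t)$ be the linear span of $F(t)-F(t)$. The *margin* $\rho(t)$ is the largest $\rho\in[0,1]$ such that

(a) $u^*(t)+p\in F(t)$ whenever $p\in L(t)$ and $|p|\le\rho$;

(b) $\langle\lambda(t),w-u^*(t)\rangle\ge\rho$ for every vertex $w$ of $U$ outside $F(t)$.

The margin is measurable, because $U$ has finitely many faces. Section 4 uses one further condition.

**(Aiv)** (Strict complementarity.) $U$ is a polytope and $\rho(t)>0$ almost everywhere.

Under (Aiv), define

$$w_N(t)=\frac1{N(1+N\rho(t))},\qquad \Theta_N=\|w_N\|_2 .$$

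From $\rho\le1$ and dominated convergence,

$$\Theta_N\ge\tfrac12\sqrt T\,N^{-2},\qquad N\Theta_N\to0 . \tag{4}$$

For an interval $U$, the margin is comparable to the distance from $u^*(t)$ to the nearer endpoint on interior arcs, and to $|\lambda(t)|$ on boundary arcs. We say that $u^*$ has *finitely many transversal junctions* if $\rho(t)\ge c\min_k|t-t_k|$ for some $c>0$ and finitely many times $t_k$. This implies the case $\kappa=1$ of the condition

$$\operatorname{meas}\{t:\rho(t)\le\epsilon\}\le C\epsilon^\kappa\qquad(\epsilon>0). \tag{5}$$

From now on, $c$ and $C$ denote positive constants which may change from line to line. Unless stated otherwise they depend only on the problem and on $u^*$. Pointwise statements hold for almost all $t$.

## 3. Estimates for the iterates

This section collects four lemmas, whose proofs are given in the appendix. For a sequence satisfying (3), put

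$$e^i=u^i-u^*,\quad z^i=\nabla J(u^i),\quad E_i=E(u^i),\quad \pi(j,i)=\prod_{l=j}^{i-1}(1-\sigma_l),$$

$$G_i=(z^i,u^i-\bar u^i)=\max_{u\in\mathcal U}(z^i,u^i-u)\ge0 .$$

Note that

$$e^{i+1}=(1-\sigma_i)e^i+\sigma_i(\bar u^i-u^*). \tag{6}$$

**LEMMA 3.1.** (i) *The map $\nabla J$ is Lipschitz on $\mathcal U$ in $L_2$ and in $L_\infty$, and $|z^i(t)-V_v(t,u^i(t))|\le C\|e^i\|_1$.*

(ii) *For $v\in U$, we have $\langle\lambda(t),v-u^*(t)\rangle\ge0$ and $V(t,v)\ge\frac\mu2|v-u^*(t)|^2$. If $\|e^i\|_2\le\delta$, then*

$$\tfrac\mu2\|e^i\|_2^2\le E_i\le C(z^i,e^i),\qquad(\lambda,e^i)\le CE_i . \tag{7}$$

(iii) *For every $v\in U$,*

$$E_{i+1}\le E_i-\sigma_iG_i+C\sigma_i^2, \tag{8}$$

$$V(t,u^{i+1}(t))\le V(t,u^i(t))+\sigma_i\langle V_v(t,u^i(t)),v-u^i(t)\rangle+C\sigma_i(\sigma_i+\|e^i\|_1). \tag{9}$$

In the next two lemmas $U$ is a polytope and $0<\sigma_j<1$. Let $R(t)=V_{vv}(t,u^*(t))$. Let $p^i(t)$ be the projection of $e^i(t)$ onto $L(t)$ which is orthogonal for the inner product $\langle R(t)\,\cdot,\cdot\rangle$. Put

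$$\omega_j(t)=\sigma_j+\|e^j\|_1+|e^j(t)|^2,\qquad \chi_j=\sigma_j+\|e^j\|_\infty .$$

The constants in both lemmas are independent of $t$, however small the margin may be.

**LEMMA 3.2.** *Let $k<i$.*

(i) *We have*

$$|e^i(t)|\le C\pi(k,i)|e^k(t)|+C\max_{k\le j<i}\pi(j+1,i)\,\omega_j(t).$$

(ii) *Suppose that $\bar u^j(t)\in F(t)$ and $\omega_j(t)\le\eta_j$ for $k\le j<i$, where $\eta_j$ is nonincreasing and $|e^k(t)|\le\eta_k$. Then*

$$|p^i(t)|\le\max_{k\le j<i}\Big\{C\eta_j-c\rho(t)\sum_{l=j+1}^{i-1}\sigma_l\Big\}.$$

**LEMMA 3.3.** *Let $k\le i$.*

(i) *If $\rho(t)>C\|e^j\|_\infty$, then $\bar u^j(t)\in F(t)$.*

(ii) *If $\bar u^j(t)\in F(t)$ for $k\le j<i$, then $e^i(t)-p^i(t)=\pi(k,i)(e^k(t)-p^k(t))$.*

(iii) *With an empty maximum read as zero,*

$$\langle\lambda(t),e^i(t)\rangle\le\pi(k,i)\langle\lambda(t),e^k(t)\rangle+C\max\{\pi(j+1,i)\chi_j^2:\ k\le j<i,\ \bar u^j(t)\notin F(t)\}.$$

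The last lemma converts pointwise information into a decrease of the cost.

**LEMMA 3.4.** *There are a constant $c_0>0$ and, for each $K\ge1$, a number $\theta=\theta(K)\in(0,1)$ with the following property. Let $b>0$, $\|e^i\|_2\le\delta$, $E_i\le b^2$ and $\sigma_i\le\theta b$. Suppose that $e^i=p+q$, where*

$$u^*-\frac p{Kb}\in\mathcal U,\qquad |(\lambda,q)|+\|q\|_2^2\le c_0b^2 .$$

*Then $E_{i+1}\le(b-\theta\sigma_i)^2$.*

## 4. A conditional gradient algorithm with steps decreasing to zero

Assume (Aiv) throughout this section. It is convenient to start the iteration counter at an integer $m\ge4$.

STEP 1. Choose an integer $N>m$ and a control $u^m\in\mathcal U$. Set $i=m$.

STEP 2. Compute $x(u^i)$, $\psi(u^i)$ and $\bar u^i$, breaking ties in any measurable way.

STEP 3. Define $u^{i+1}$ by (3), with

$$\sigma_i=\frac4i-\frac4N . \tag{10}$$

STEP 4. Increase $i$ by one. Stop if $i=N$; otherwise return to Step 2.

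Since $1-\sigma\le e^{-\sigma}$, these steps satisfy

$$\pi(j,i)\le\pi(j+1,i)\le C(j/i)^4\qquad(m\le j<i\le N). \tag{11}$$

Let

$$\mathcal B=\{u\in\mathcal U:\ \|u-u^*\|_2\le\delta,\ E(u)\le\mu\delta^2/8\}.$$

This is an $L_2$ neighbourhood of $u^*$ in $\mathcal U$. If $u^i\in\mathcal B$, then (7), (8) and $G_i\ge(z^i,e^i)$ give $\|e^i\|_2\le\delta/2$ and, with $c\le1$,

$$E_{i+1}\le(1-c\sigma_i)E_i+C\sigma_i^2. \tag{12}$$

Hence there is an $m_0\ge4$ such that, for $m\ge m_0$, a sequence started in $\mathcal B$ stays in $\mathcal B$. If $\delta=\infty$, then $\mathcal B=\mathcal U$ and $m_0=4$.

Fix $m\ge m_0$ and let $u^m\in\mathcal B$. In this section constants may depend on $m$, but not on $N$ or $u^m$. We use $\|e^i\|_1\le C\sqrt{E_i}$ without further comment.

**LEMMA 4.1.** *For $m\le i\le N/2$, we have $\sqrt{E_i}+\|e^i\|_\infty\le C/i$.*

**PROOF.** In this range $2/i\le\sigma_i\le4/i$. Let $V_i=\operatorname{ess\,sup}_tV(t,u^i(t))$. By (12), and by (9) with $v=u^*(t)$ and the convexity of $V(t,\cdot)$,

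$$E_{i+1}\le\Big(1-\frac ci\Big)E_i+\frac C{i^2},\qquad V_{i+1}\le\Big(1-\frac2i\Big)V_i+\frac Ci\Big(\frac1i+\sqrt{E_i}\Big).$$

These inequalities do not involve $N$. Therefore $E_i$, $V_i$ and $\|e^i\|_\infty$ are bounded, for $i\le N/2$, by a sequence which tends to zero and is independent of $N$ and $u^m$.

We shall choose constants $C_1,\rho_0,\theta,A,\epsilon,k$, in this order. Take $A=4/\theta$. Given $\epsilon\in(0,1)$, take $k\geq m$ so large that $A/k\le\epsilon$ and, whenever $k\le N/2$, $E_k\le\epsilon^2$ and $\|e^k\|_\infty\le\epsilon^3$. Put

$$b_i=\frac Ai+\epsilon\Big(\frac ki\Big)^2\qquad(i\ge k).$$

Then $\sigma_i\le\theta b_i$, $b_i\le2\epsilon$, and $(j/i)^2b_j\le b_i$ for $k\le j\le i$. We claim that

$$E_j\le b_j^2,\qquad\|e^j\|_\infty\le C_1b_j\qquad(k\le j\le N/2). \tag{13}$$

This implies the lemma, because $b_j\le(A+k)/j$ and the indices below $k$ only affect the constant.

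The claim holds for $j=k$. Assume it for $k\le j\le i$, where $i+1\le N/2$.

If $2\epsilon C_1^2\le1$, then $\omega_j\le Cb_j$ for these $j$, with $C$ independent of all the constants being chosen. Lemma 3.2(i) and (11) give $\|e^{i+1}\|_\infty\le Cb_{i+1}$, with another such $C$. We take $C_1\ge1$ to be this last constant. It depends only on the problem.

To estimate $E_{i+1}$, let

$$\Omega=\{t:\rho(t)\ge\rho_0\},\quad \nu=\operatorname{meas}([0,T]\setminus\Omega),\quad p=p^i1_\Omega,\quad q=e^i-p. \tag{14}$$

Since $\lambda(t)$ is orthogonal to $L(t)$, we have $\langle\lambda,q\rangle=\langle\lambda,e^i\rangle\ge0$ pointwise.

If $\epsilon$ is small in terms of $\rho_0$, then Lemma 3.3(i) gives $\bar u^j(t)\in F(t)$ for $t\in\Omega$ and $k\le j\le i$. By Lemma 3.3(ii), on $\Omega$,

$$\langle\lambda,q\rangle+|q|^2\le C|q|\le C\epsilon^3(k/i)^4\le C\epsilon b_i^2 .$$

Outside $\Omega$, Lemma 3.3(iii), (11) and (13) give

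$$\langle\lambda,q\rangle+|q|^2\le C\epsilon^3(k/i)^4+C\max_{k\le j\le i}(j/i)^4b_j^2\le Cb_i^2 .$$

Thus $|(\lambda,q)|+\|q\|_2^2\le C(\epsilon+\nu)b_i^2$. By (Aiv), we can fix $\rho_0\in(0,1]$ so that $C\nu\le c_0/2$. We also require $C\epsilon\le c_0/2$.

By (13), $|p|\le C_2b_i$, where $C_2\ge1$ depends only on the problem. With $K=C_2/\rho_0$, Definition 2.1(a) gives $u^*-p/(Kb_i)\in\mathcal U$. Take $\theta=\theta(K)$. Lemma 3.4 then yields $\sqrt{E_{i+1}}\le b_i-\theta\sigma_i$. Finally, if $2\epsilon\le\theta$, then

$$b_i-b_{i+1}\le2b_i/i\le4\epsilon/i\le\theta\sigma_i .$$

Hence $E_{i+1}\le b_{i+1}^2$, and (13) follows by induction. ∎

**THEOREM 4.1.** *Assume (Ai)–(Aiv), and let $m\ge m_0$. There is a constant $C$ such that, for every $N>m$ and every $u^m\in\mathcal B$, the output of the algorithm satisfies*

$$J(u^N)-J(u^*)\le\frac C{N^2}\int_0^T\frac{dt}{(1+N\rho(t))^2},\qquad\|u^N-u^*\|_\infty\le\frac CN .$$

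**PROOF.** We choose new constants $C_1,\rho_0,\theta,A,\Lambda,N_0$, in this order. The symbol $C$ denotes constants independent of $\rho_0,\theta,A,\Lambda$, while $C_A$ may also depend on $A$. By (4), it suffices to treat $N\ge N_0$.

Put $k=\lfloor N/2\rfloor$, $\sigma_N=0$ and

$$b_i=\max\{A\sigma_i,\ \Lambda\Theta_N\}\qquad(k\le i\le N).$$

By (4), we can choose $N_0$ so that $k\ge\max\{m,N/3\}$ and $\Lambda\Theta_N\le1/N$. For $A\ge1$, the sequence $b_i$ is nonincreasing, $4A/N\le b_k\le8A/N$, and

$$b_j\le b_i+\frac{36A(i-j)}{N^2},\qquad\sum_{l=j+1}^{i-1}\sigma_l\ge\frac{2(i-j-1)^2}{N^2}\qquad(k\le j<i\le N). \tag{15}$$

The second inequality follows from $\sigma_l\ge4(N-l)/N^2$.

Using Lemma 4.1, take $A\ge1/\theta$ so large that $\sqrt{E_k}+\|e^k\|_\infty\le A/N$. We prove by induction that

$$E_j\le b_j^2,\qquad\|e^j\|_\infty\le C_1A/N\qquad(k\le j\le N). \tag{16}$$

The case $j=N$ is the theorem, and the case $j=k$ holds by the choice of $A$. Assume (16) for $k\le j\le i$, where $i<N$.

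*The uniform bound.* By (4), for large $\Lambda$ we have $(C_1A/N)^2\le\Lambda\Theta_N$. Hence

$$\omega_j\le Cb_j\qquad(k\le j\le i), \tag{17}$$

with $C$ independent of $C_1$. Lemma 3.2(i) gives $\|e^{i+1}\|_\infty\le CA/N$. We take $C_1\ge1$ to be this last constant.

*Pointwise bounds.* We next show that

$$\langle\lambda,e^i\rangle+|e^i-p^i|^2\le C_Aw_N^2,\qquad|p^i|\le Cb_i+C_Aw_N . \tag{18}$$

By Lemma 4.1 and (16), $\chi_j\le C_A/j$ for $m\le j\le i$. So Lemma 3.3(i) provides a number $D=D(A)\ge m$ such that

$$\bar u^j(t)\in F(t)\qquad\text{whenever } D/\rho(t)<j\le i. \tag{19}$$

Apply Lemma 3.3(iii) from the initial index $m$. By (11) and $i\ge N/3$,

$$\langle\lambda,e^i\rangle\le CN^{-4}+C_AN^{-4}\min\{N,D/\rho\}^2\le C_Aw_N^2 .$$

For the remaining terms in (18), there are two cases.

CASE 1: $\rho(t)\le6D/N$. Here $1/N\le C_Aw_N(t)$, so both estimates follow from the uniform bound in (16).

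CASE 2: $\rho(t)>6D/N$. Here $1/(N^2\rho)\le2w_N$. The index $j_0=\lfloor D/\rho\rfloor+1$ satisfies $m\le j_0\le2D/\rho\le k$. By (19), Lemma 3.3(ii) and (11),

$$|e^i-p^i|\le C_Aj_0^3/N^4\le C_Aj_0/N^2\le C_Aw_N .$$

By (17) and (19), Lemma 3.2(ii) applies with $\eta_j=Cb_j$. Using (15) with $d=i-j-1$, we obtain

$$|p^i|\le Cb_i+\frac1{N^2}\max_{d\ge0}\{CA(d+1)-c\rho d^2\}\le Cb_i+\frac{CA^2}{N^2\rho}.$$

If $i=k$, then $|p^k|\le Cb_k$ directly. This proves (18).

*The cost.* Define $\Omega,\nu,p,q$ by (14). Since $\|w_N\|_2=\Theta_N\le b_i/\Lambda$, (18) gives

$$|(\lambda,q)|+\|q\|_2^2\le(C\nu+C_A\Lambda^{-2})\,b_i^2 .$$

The coefficient of $\nu$ does not depend on $A$. We may therefore fix $\rho_0\in(0,1]$ in advance so that $C\nu\le c_0/2$. We require $\Lambda$ to satisfy $C_A\Lambda^{-2}\le c_0/2$.

On $\Omega$, for large $\Lambda$, (4) gives $C_Aw_N\le C_A/(\rho_0N^2)\le b_i$. Thus $|p|\le C_2b_i$, where $C_2\ge1$ is independent of $\rho_0$, $A$ and $\Lambda$. Take $K=C_2/\rho_0$ and $\theta=\theta(K)$. Then $u^*-p/(Kb_i)\in\mathcal U$ and $\sigma_i\le b_i/A\le\theta b_i$. Lemma 3.4 gives

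$$\sqrt{E_{i+1}}\le b_i-\theta\sigma_i .$$

If $b_i=\Lambda\Theta_N$, then $b_{i+1}=b_i$. Otherwise $\sigma_i>\Lambda\Theta_N/A\ge c\Lambda/(AN^2)$, and for large $\Lambda$,

$$b_i-b_{i+1}\le36A/N^2\le\theta\sigma_i .$$

In both cases $E_{i+1}\le b_{i+1}^2$. None of the conditions imposed on $\Lambda$ involves $i$ or $N$, so the induction is complete. ∎

**COROLLARY 4.1.** *Under the hypotheses of Theorem 4.1, $E_N=o(N^{-2})$. If (5) holds with $0<\kappa<2$, then $E_N=O(N^{-2-\kappa})$. In particular, $E_N=O(N^{-3})$ when $u^*$ has finitely many transversal junctions.*

**PROOF.** The first statement follows from (4). For the second, divide $[0,T]$ according to the dyadic size of $N\rho(t)$. The integral in Theorem 4.1 is at most $C\sum_{l\ge0}4^{-l}(2^l/N)^\kappa\le CN^{-\kappa}$. ∎

**REMARK 4.1.** If $N$ is not known in advance, the algorithm can be run with $N=2m,4m,8m,\dots$, each run starting from the previous output. The constant in Theorem 4.1 is uniform on $\mathcal B$. Hence, under (5) with $0<\kappa<2$, the latest output after $i$ iterations in total has error $O(i^{-2-\kappa})$.

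## 5. An example on which no step size rule is faster

Fix $\kappa\in(0,2)$; the transversal case is $\kappa=1$. No delay is needed. Let $T=5$ and $U=[-1,1]$, and consider

$$\dot x(t)=1_{[0,1)}(t)\,u(t),\qquad x(0)=0,$$

$$J(u)=\frac12\int_0^1u^2\,dt+\frac12\int_1^3(u-a-x)^2\,dt+\frac12\int_3^5(u-a+x)^2\,dt, \tag{20}$$

where

$$a(2+\tau)=a(4+\tau)=-1+|\tau|^{1/\kappa}\operatorname{sgn}\tau\qquad(|\tau|<1).$$

For $t\ge1$ the state equals $y=\int_0^1u\,dt$. The gradient is $u-a-y$ on $(1,3)$ and $u-a+y$ on $(3,5)$. On $(0,1)$ it is

$$u(t)-\int_1^3(u-a-y)\,dt'+\int_3^5(u-a+y)\,dt' .$$

Using $(\xi+\eta)^2\le2\xi^2+2\eta^2$ and $(\int_0^1e)^2\le\int_0^1e^2$, we find $J''(e,e)\ge\|e\|_2^2/9$.

Let $u^*=0$ on $[0,1)$ and $u^*=\max\{a,-1\}$ elsewhere. This control is stationary, since the two integrals above cancel. Hence it is optimal, and (Aii), (Aiii) hold with $\mu=1/9$ and $\delta=\infty$. The margin equals $1$ on $[0,1)$ and is at least $|\tau|^{1/\kappa}$ at $2+\tau$ and $4+\tau$. Thus (Aiv) and (5) hold.

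**THEOREM 5.1.** *Apply (3) to the problem (20), with $u^0=0$ and with ties broken by $\bar u^i(t)=-1$. For every $N$ and all $\sigma_0,\dots,\sigma_{N-1}\in[0,1]$,*

$$J(u^N)-J(u^*)\ge\frac{8^{-\kappa}}{648}(N+1)^{-2-\kappa},\qquad\|u^N-u^*\|_\infty\ge\frac1{10(N+1)}.$$

**PROOF.** By induction, $u^i$ and $z^i$ are constant on $[0,1)$. The value $y_i$ of $u^i$ there satisfies

$$|y_{i+1}-(1-\sigma_i)y_i|=\sigma_i. \tag{21}$$

Fix $\tau\in(0,1)$, and put

$$v_i^+=1+u^i(2+\tau),\qquad v_i^-=1+u^i(4+\tau),\qquad Q_i^\pm=v_i^\pm+\max\{v_i^\pm,\pm y_i\}.$$

Then $v_i^\pm\ge0$ and $Q_i^\pm\ge\pm y_i$. We claim that

$$Q_{i+1}^\pm\ge(1-\sigma_i)Q_i^\pm. \tag{22}$$

If $v_i^\pm\ge\pm y_i$, then $Q_{i+1}^\pm\ge2v_{i+1}^\pm\ge2(1-\sigma_i)v_i^\pm$, which is (22). Otherwise the gradient $v_i^\pm-\tau^{1/\kappa}\mp y_i$ at the point in question is negative, so $v_{i+1}^\pm=(1-\sigma_i)v_i^\pm+2\sigma_i$. By (21),

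$$Q_{i+1}^\pm\ge v_{i+1}^\pm\pm y_{i+1}\ge(1-\sigma_i)(v_i^\pm\pm y_i),$$

which is again (22).

Let $Q_i=Q_i^++Q_i^-$. For one choice of sign, (21) and (22) give

$$\sigma_i=\pm y_{i+1}\mp(1-\sigma_i)y_i\le Q_{i+1}^\pm+(1-\sigma_i)Q_i^\mp\le Q_{i+1}.$$

Consequently, whatever the value of $\sigma_i$,

$$Q_{i+1}\ge\max\{\sigma_i,(1-\sigma_i)Q_i\}\ge\frac{Q_i}{1+Q_i}.$$

Since $Q_0=4$, it follows that $Q_N\ge1/(N+1)$.

On the other hand,

$$Q_N\le2|e^N(2+\tau)|+2|e^N(4+\tau)|+|y_N|+4\tau^{1/\kappa}.$$

For $0<\tau<(8(N+1))^{-\kappa}$, the first three terms therefore sum to at least $1/(2(N+1))$. This gives the bound in $L_\infty$. By Cauchy's inequality, it also gives

$$|e^N(2+\tau)|^2+|e^N(4+\tau)|^2+y_N^2\ge\frac1{36(N+1)^2}.$$

Integration over these $\tau$ yields $\|e^N\|_2^2\ge8^{-\kappa}(N+1)^{-2-\kappa}/36$. Finally, $E_N\ge\|e^N\|_2^2/18$ by (7). ∎

The problem (20) is independent of $N$ and of the steps. Theorem 5.1 therefore covers line searches, restarts and rules which know $u^*$. The exponent $2+\kappa$ of Corollary 4.1 and the uniform rate of Theorem 4.1 are both optimal in the worst case. This is a statement about the iteration (3), and not about methods using other search directions.

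**REMARK 5.1.** The argument of [4], [15] explains why the steps (10) depend on $N$. Consider an infinite sequence (3) with all $\sigma_i<1$ and vertex-valued $\bar u^i$. Suppose that $U$ is a polytope, $\delta=\infty$, $(\lambda,e^0)>0$, and $u^*(t)$ is not a vertex on a set of positive measure. Then $\|\bar u^i-u^*\|_2\ge c$, and (6), (7) give

$$\sigma_i\le C\big(\sqrt{E_i}+\sqrt{E_{i+1}}\big),\qquad CE_i\ge\pi(0,i)(\lambda,e^0).$$

If $E_i=o(i^{-2})$, the first inequality gives $\sigma_i=o(1/i)$. The second then bounds $E_i$ below by a positive multiple of $1/i$, a contradiction.

Suppose in addition that $J$ is strongly convex and the steps obey Armijo's rule (23) below with fixed $\alpha$. Then $E_i-E_{i+1}$ is at least a positive multiple of $\sigma_i^2\|\bar u^i-u^i\|_2^2$. A bound $E_i=O(i^{-1-\epsilon})$ would give $\sum\sigma_i<\infty$, by Cauchy's inequality on dyadic blocks, and this also contradicts the second inequality. In this situation the Armijo rule cannot have an exponent greater than $1$.

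## 6. The Armijo rule for interior optimal controls

In this section $U$ need not be a polytope. The algorithm of [16] takes $\sigma_i$ to be the first of the numbers $\sigma=1,\beta,\beta^2,\dots$ for which

$$J(u^i+\sigma(\bar u^i-u^i))-J(u^i)\le-\alpha\sigma G_i, \tag{23}$$

where $\alpha,\beta\in(0,1)$. We take $\bar u^i(t)$ on the boundary of $U$, which is automatic unless $z^i(t)=0$.

**THEOREM 6.1.** *Assume (Ai)–(Aiii), and suppose that $U$ contains the ball of radius $\rho_*>0$ about $u^*(t)$ for almost all $t$. Let $u^0\ne u^*$, and suppose that $\|u-u^*\|_2\le\delta$ whenever $u\in\mathcal U$ and $J(u)\le J(u^0)$. Put $Z=1+\|e^0\|_\infty/\|e^0\|_2$. There are constants $c,C$, depending only on the problem and $u^*$, such that if*

$$\alpha+(1-\beta)\le c/Z,$$

*then the Armijo iterates satisfy*

$$E_i\le(1-c\alpha Z^{-2})^iE_0,\qquad\|u^i-u^*\|_\infty\le CZ\sqrt{E_i}.$$

**PROOF.** The cost decreases, so (7) holds for every iterate. Since $u^*$ is interior, $\lambda=0$. Hence $E_i$ is comparable to $\|e^i\|_2^2$, and $V(t,v)$ to $|v-u^*(t)|^2$. In particular,

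$$Y_i=\operatorname{ess\,sup}_t\sqrt{V(t,u^i(t))}$$

is comparable to $\|e^i\|_\infty$. We may assume $E_i>0$, since otherwise the algorithm has stopped at $u^*$. Put $\epsilon=\alpha+1-\beta$, and assume $\epsilon\le1/2$.

We first note that

$$cG_i\le\sigma_i\le C\sqrt{E_i}. \tag{24}$$

The upper bound follows from (6) and $|\bar u^i(t)-u^*(t)|\ge\rho_*$. The lower bound is clear if $\sigma_i=1$. Otherwise $\sigma'=\sigma_i/\beta\le2\sigma_i$ fails (23), and (8) applied to this trial step gives $(1-\alpha)G_i\le C\sigma'$.

Next, the cost cannot fall quickly when $\sigma_i<1$. Let $\varphi(\sigma)$ be the left side of (23). Then $\varphi'(\sigma)\le-G_i+C\sigma\le C\sigma_i$ on $[\sigma_i,\sigma']$. Since $\sigma'$ was rejected,

$$\varphi(\sigma_i)\ge-\alpha\sigma'G_i-C\sigma_i(\sigma'-\sigma_i)\ge-C\epsilon\sigma_i^2 .$$

Together with (24), this shows that, for small $\epsilon$,

$$\sqrt{E_{i+1}}\ge\sqrt{E_i}-C\epsilon\sigma_i\ge\tfrac12\sqrt{E_i}\qquad\text{if }\sigma_i<1. \tag{25}$$

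In contrast, large pointwise errors fall by an amount independent of $\epsilon$. Apply (9) with $v=u^*(t)-\rho_*e^i(t)/|e^i(t)|$, or with $v=u^*(t)$ if $e^i(t)=0$. By (Aii) and (24),

$$V(t,u^{i+1}(t))\le V(t,u^i(t))-\sigma_i\Big(c\sqrt{V(t,u^i(t))}-C\sqrt{E_i}\Big).$$

Treating separately the times at which the first term in the bracket is at least twice the second, we get

$$Y_{i+1}\le\max\{Y_i-c\sigma_i,\ C\sqrt{E_i}\}. \tag{26}$$

We now show by induction that $Y_i\le C_3Z\sqrt{E_i}$, for a large constant $C_3$. This holds for $i=0$. If $\sigma_i<1$, then (25) and (26) give

$$Y_{i+1}\le\max\Big\{C_3Z\sqrt{E_{i+1}}+(CC_3Z\epsilon-c)\sigma_i,\ 2C\sqrt{E_{i+1}}\Big\}.$$

This is at most $C_3Z\sqrt{E_{i+1}}$ when $C_3$ is large and $Z\epsilon$ is small. If $\sigma_i=1$, then $|e^{i+1}(t)|\ge\rho_*$ almost everywhere. Hence $E_{i+1}\ge c$, and the bound holds because $Y_{i+1}\le C$.

We have proved that $\|e^i\|_\infty\le CZ\sqrt{E_i}$. Comparison of $\bar u^i$ with the admissible control $u^*-\rho_*e^i/\|e^i\|_\infty$ now gives

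$$G_i\ge\rho_*(z^i,e^i)/\|e^i\|_\infty\ge c\sqrt{E_i}/Z .$$

By (23) and (24), $E_{i+1}\le E_i-c\alpha G_i^2\le(1-c\alpha Z^{-2})E_i$. ∎

**REMARK 6.1.** In the example of [16], the cost is strongly convex, $U=[-3,3]$, and $u^*$ takes its values in $[-2,0]$. Theorem 6.1 therefore applies to it. We have not checked whether the particular parameters in Table 1 of [16] meet our threshold. The proof does show why small $\alpha$ and large $\beta$ help: they prevent the mean square error, which limits the step, from becoming much smaller than the largest pointwise error.

Exact line search lacks this protection. The following problem and initial control satisfy the hypotheses of Theorem 6.1.

**THEOREM 6.2.** *Let $U=[-1,1]$, $J(u)=\frac12\int_0^1u^2\,dt$ and $u^0(t)=(1-t/\ell)_+$, where $0<\ell\le10^{-7}$. Let $\bar u^i(t)\in\{-1,1\}$, and let $\sigma_i$ minimize the cost along the segment (3). Then $E_i\ge c\ell\,i^{-3}$ for all $i\ge1$.*

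**PROOF.** Put $X_i=|u^i|$ and $a_i=\|X_i\|_2$. Then $X_{i+1}=|X_i-\sigma_i(1+X_i)|$ and $\sigma_i=\int X_i(1+X_i)\big/\int(1+X_i)^2$. Hence

$$\tfrac14\|X_i\|_1\le\sigma_i\le2a_i,\qquad a_{i+1}^2\le a_i^2-\sigma_i^2. \tag{27}$$

Let $y_i=2\pi(0,i)-1$ and $W_i(t)=(y_i-\pi(0,i)t/\ell)_+$. Then $W_0=X_0$ and $W_{i+1}=((1-\sigma_i)W_i-\sigma_i)_+$. By induction,

$$W_i\le X_i\le\max\{W_i,B_i\},\qquad\text{where } B_0=0,\quad B_{i+1}=\max\{B_i-\sigma_i,\sigma_i\}.$$

When $y_i>0$, we have $\ell y_i^3/3\le\|W_i\|_2^2\le2\ell y_i^3/3$.

Put $\epsilon=3\sqrt\ell<1/768$ and $b_i=\epsilon y_i^{3/2}$. We claim that $y_i>0$, $a_i\le b_i$ and $B_i\le4b_i$ for all $i$. This holds for $i=0$; assume it for $i$. Then $\sigma_i\le2b_i$, so

$$y_{i+1}\ge y_i-2\sigma_i\ge y_i/2,\qquad b_{i+1}\ge b_i-3\epsilon\sigma_i\ge b_i/2 .$$

It follows that $B_{i+1}\le4b_{i+1}$. If $a_i\le b_i/2$, then also $a_{i+1}\le b_{i+1}$. Otherwise,

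$$b_i^2/4<a_i^2\le\|W_i\|_2^2+B_i\|X_i\|_1\le b_i^2/8+16b_i\sigma_i .$$

Thus $\sigma_i\ge b_i/128$, and (27) gives $a_{i+1}\le b_i-\sigma_i/256\le b_{i+1}$. The claim is proved.

Suppose that $y_i\le1/2$, and let $j<i$ be the last index with $y_j\ge2y_i$. Then $y_j\le4y_i$. By Cauchy's inequality and (27),

$$y_i\le y_j-y_i\le2\sum_{l=j}^{i-1}\sigma_l\le2\sqrt i\,a_j\le16\sqrt i\,y_i^{3/2}.$$

Hence $y_i\ge1/(256i)$, and this also holds when $y_i>1/2$. The result follows from $E_i\ge\frac12\|W_i\|_2^2\ge\ell y_i^3/6$. ∎

# Appendix

**Proof of Lemma 3.1.** (i) Let $u,\tilde u\in\mathcal U$, and let $\Delta x$, $\Delta\psi$ be the differences of their states and adjoints. The histories agree, and the adjoints are uniformly bounded by Lemma 3.2 of [16]. Thus (Ai) gives

$$|\Delta x(t)|\le C\|u-\tilde u\|_1+C\int_0^t|\Delta x|,\qquad|\Delta\psi(t)|\le C\|u-\tilde u\|_1+C\|\Delta x\|_\infty+C\int_t^T|\Delta\psi| .$$

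By Gronwall's inequality, $\|\Delta x\|_\infty+\|\Delta\psi\|_\infty\le C\|u-\tilde u\|_1$. All the assertions now follow from the formula for $\nabla J$.

(ii) Apply (Aiii) to $u^*+\tau(u-u^*)$, divide by $\tau$, and let $\tau\downarrow0$. This gives $(\lambda,u-u^*)\ge0$ for all $u\in\mathcal U$, and hence the pointwise inequality. Since $V(t,u^*(t))=0$ and $V_v(t,u^*(t))=\lambda(t)$, the bound on $V$ follows from (Aii).

Integrating (Aiii) along the segment from $u^*$ to $u^i$ gives $E_i\ge\frac\mu2\|e^i\|_2^2$. By (i), both $(z^i,e^i)$ and $(\lambda,e^i)$ differ from $E_i$ by at most $C\|e^i\|_2^2$. With (Aiii), this proves (7).

(iii) Inequality (8) follows from the Lipschitz continuity of $\nabla J$ in $L_2$. For (9), expand $V(t,\cdot)$ about $u^i(t)$, and use (i) together with $\langle z^i(t),\bar u^i(t)-v\rangle\le0$. ∎

**Proof of Lemma 3.2.** Fix $t$ and omit it. Write $[a,a']=\langle Ra,a'\rangle$, and let $|\cdot|_R$ and $\operatorname{dist}$ be the associated norm and distance. By (Aii), this norm is equivalent to the Euclidean norm, uniformly in $t$. Lemma 3.1(i), (Aii) and $|e^{j+1}-e^j|\le C\sigma_j$ give

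$$z^j=\lambda+R(e^{j+1}+\zeta^j),\qquad|\zeta^j|_R\le C_4\omega_j. \tag{A1}$$

Let $\mathcal D$ be the set of differences of vertices of $U$. Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $\mathcal D$, including $\{0\}$. There is a $\tau>0$, independent of $t$, such that $\operatorname{dist}(a,S)\ge\tau|a|_R$ for $S\in\mathcal S$ and $a\in\mathcal D\setminus S$. Fix $M>1$ with $\tau^2(M^2-1)>4$. For $\eta>0$, define

$$\Phi(e,\eta)=\max_{S\in\mathcal S}\big(\operatorname{dist}(e,S)^2+\eta^2M^{2\dim S}\big)^{1/2}.$$

This function is positively homogeneous in $(e,\eta)$ and nondecreasing in $\eta$. It satisfies $|e|_R\le\Phi(e,\eta)\le|e|_R+M^r\eta$.

Let $S$ attain the maximum, let $d=\dim S$, and let $y$ be the component of $e$ which is $R$-orthogonal to $S$. We claim that

$$a\in\mathcal D,\quad|\zeta|_R\le\eta,\quad[e+\zeta,a]\le0\quad\Longrightarrow\quad[y,a]\le0. \tag{A2}$$

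If $a\in S$, then $[y,a]=0$. Suppose that $a\notin S$. Comparison of $S$ with $\{0\}$ gives $|e-y|_R\le\eta M^d$. The squared distance from $e$ to the span of $S$ and $a$ is $|y|_R^2-[y,a]^2/\operatorname{dist}(a,S)^2$. Comparison of $S$ with that span therefore gives

$$[y,a]^2\ge\tau^2|a|_R^2\,\eta^2M^{2d}(M^2-1)>4\eta^2M^{2d}|a|_R^2\ge[e+\zeta-y,a]^2 .$$

So $[y,a]$ and $[e+\zeta,a]$ have the same sign, and (A2) holds.

(i) Take $e=e^{j+1}$ and $\eta\ge C_4\omega_j$. The point $\bar u^j$ is a convex combination of vertices $w$ minimizing $\langle z^j,\cdot\rangle$. For such a $w$ and any vertex $v$ of $F$,

$$\langle z^j,w-v\rangle\le0\le\langle\lambda,w-v\rangle .$$

By (A1) and (A2), $[y,w-v]\le0$. Taking convex combinations, we obtain

$$[y,\bar u^j-v]\le0\qquad(v\in F). \tag{A3}$$

With $v=u^*$, (6) gives

$$|y|_R^2=[y,e^{j+1}]\le[y,(1-\sigma_j)e^j]\le|y|_R\operatorname{dist}((1-\sigma_j)e^j,S).$$

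Therefore $\Phi(e^{j+1},\eta)\le\Phi((1-\sigma_j)e^j,\eta)$.

Now let $\hat\eta=C_4\max_{k\le j<i}\pi(j+1,i)\omega_j$, and use the last inequality with $\eta=\hat\eta/\pi(j+1,i)$. By homogeneity,

$$\Phi(\pi(j+1,i)e^{j+1},\hat\eta)\le\Phi(\pi(j,i)e^j,\hat\eta)\qquad(k\le j<i).$$

Hence $|e^i|_R\le\pi(k,i)|e^k|_R+M^r\hat\eta$.

(ii) Define $\Phi$ on $L$ using the vertices of $F$ only; the same $M$ serves. We have $p^{j+1}=(1-\sigma_j)p^j+\sigma_j(\bar u^j-u^*)$. By (A1), $\bar u^j$ minimizes $[p^{j+1}+\zeta^j,\cdot\,]$ over $F$. Thus, for $\eta\ge C_4\omega_j$, (A3) holds for the vector $y\in L$ associated with $(p^{j+1},\eta)$.

Suppose that $\Phi^+=\Phi(p^{j+1},\eta)$ exceeds $2M^r\eta$. Then $|y|_R\ge\Phi^+/2$. Taking $v=u^*-\rho y/|y|$ in (A3) gives $[y,\bar u^j-u^*]\le-\sqrt\mu\,\rho|y|_R$. As in part (i), it follows that

$$\operatorname{dist}(p^j,S)\ge|y|_R+\xi,\qquad\text{where }\xi=\sqrt\mu\,\rho\sigma_j .$$

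Hence $\Phi(p^j,\eta)^2\ge(\Phi^+)^2+\xi\Phi^++\xi^2\ge(\Phi^++\xi/2)^2$. In all cases, therefore,

$$\Phi(p^{j+1},\eta)\le\max\{\Phi(p^j,\eta)-\tfrac12\sqrt\mu\,\rho\sigma_j,\ 2M^r\eta\}.$$

Put $\eta_i=\eta_{i-1}$ and $\Phi_j=\Phi(p^j,C_4\eta_j)$. Since $\eta_j$ is nonincreasing, $\Phi_{j+1}\le\max\{\Phi_j-c\rho\sigma_j,C\eta_j\}$. Also $\Phi_k\le C\eta_k$. Iteration of these inequalities proves (ii). ∎

**Proof of Lemma 3.3.** A vertex $w$ minimizing $\langle z^j,\cdot\rangle$ satisfies

$$\langle\lambda,w-u^*\rangle\le\langle\lambda-z^j,w-u^*\rangle\le C\|e^j\|_\infty. \tag{A4}$$

With Definition 2.1(b), this gives (i). Part (ii) follows from (6), since $\bar u^j-u^*\in L$.

For (iii), describe $U$ by finitely many affine inequalities $\ell_\nu(v)\ge0$. By Farkas' lemma,

$$\langle\lambda,v-u^*\rangle=\sum_\nu\gamma_\nu\ell_\nu(v),\qquad\gamma_\nu\ge0,\quad\gamma_\nu\ell_\nu(u^*)=0 .$$

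Consider an index with $\gamma_\nu>0$. If $\ell_\nu(\bar u^j)=0$ for $k\le j<i$, then $\ell_\nu(u^i)=\pi(k,i)\ell_\nu(u^k)$.

Otherwise, let $j$ be the last index in this range with $\ell_\nu(\bar u^j)>0$. Then $\bar u^j\notin F$. Some minimizing vertex $w$ has $\ell_\nu(w)>0$, and hence $\ell_\nu(w)\ge c$. By (A4), $\gamma_\nu\le C\chi_j$. Moreover, since $\ell_\nu(u^*)=0$,

$$\ell_\nu(u^i)=\pi(j+1,i)\,\ell_\nu(u^{j+1})\le C\pi(j+1,i)\chi_j .$$

Multiplying by $\gamma_\nu$ and summing over $\nu$ proves (iii). ∎

**Proof of Lemma 3.4.** If $E_i\le b^2/2$, then (8) gives, for small $\theta$,

$$E_{i+1}\le(\tfrac12+C\theta^2)b^2\le(1-\theta^2)^2b^2\le(b-\theta\sigma_i)^2 .$$

Otherwise (7) gives $(z^i,e^i)\ge c_1b^2$, where $c_1>0$ depends only on the problem. For $c_0\le1$, Lemma 3.1 gives

$$|(z^i,q)|\le|(\lambda,q)|+C\|e^i\|_2\|q\|_2\le C\sqrt{c_0}\,b^2 .$$

Fix $c_0$, independently of $K$, so that the right side is at most $c_1b^2/2$. Then $(z^i,p)\ge c_1b^2/2$. Comparison of $\bar u^i$ with $u^*-p/(Kb)$ yields

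$$G_i\ge(z^i,e^i)+\frac{(z^i,p)}{Kb}\ge\frac{c_1b}{2K}.$$

By (8), if $\theta$ is small in terms of $K$,

$$E_{i+1}\le b^2-\sigma_ib\Big(\frac{c_1}{2K}-C\theta\Big)\le b^2-2\theta\sigma_ib\le(b-\theta\sigma_i)^2 .\qquad∎$$
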